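\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Removing Local Bias in Robust Variational Bayes\\ by Gaussianizing the Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
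Robust divide-and-conquer methods summarize each of $m$ subsets of size $n$ by an approximately Gaussian estimate or posterior. The error of this approximation is common to all subsets, survives aggregation, and restricts $m$. We show that randomized processing inside each subset can make the error superpolynomially small at a vanishing cost in variance. For the mean $\mu$ of an unknown bounded distribution in fixed dimension, with covariance at most $I$, we construct a statistic whose law is within $\exp\{-cn\eps^3\log(1/\eps)\}$ of $\N(\mu,(1+\eps)I/n)$ in total variation, for $Cn^{-1/3}\le\eps\le c$. We prove that this exponent is optimal up to a constant factor, and that no statistic computed from the sample mean alone improves on the order $n^{-1/2}$. Consequently, $m$ such subsets can be separately converted into an asymptotically exact Gaussian sample with $\eps\to0$ if and only if $\log m=o(n)$. We extend the construction, with error $C\exp(-cn^{1/40})$, to fixed-dimensional models on a compact convex parameter set with quadratic risk growth and an analytic score with a sub-exponential envelope. Misspecification and local latent variables are allowed. In these models, when a fraction $\alpha$ of the subsets is corrupted, with $\alpha$ bounded away from $1/2$, min-max median aggregation attains the optimal rate $\alpha/\sqrt n+1/\sqrt{mn}$ for $m$ up to $\exp(cn^{1/40})$. The existing guarantee for min-max median variational Bayes requires $m=O(\sqrt n)$.
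\end{abstract}

\section{Introduction}

A common way to protect Bayesian inference against corrupted data is to divide the sample into $m$ subsets of size $n$ and combine the local results robustly. Minsker et al.\ (2017) take a geometric median of local posteriors, and Minsker and Yao (2025) aggregate local log-likelihoods. Yan, Liu, Liu and Tu (2025) bring the min-max median of Lecu\'e and Lerasle (2020) into variational Bayes (VB). These methods tolerate the loss of entire subsets. Other recent robust variational posteriors address contamination of individual observations (Khribch and Alquier, 2026; Wu et al., 2026).

The sharper analyses of subset methods compare them with an ideal experiment in which each clean subset reports an exactly Gaussian vector centered at the true parameter. If a fraction $\alpha$ of the subsets is corrupted, the optimal error in that experiment has order $\alpha/\sqrt n+1/\sqrt{mn}$ in fixed dimension (Chen et al., 2018; Yin et al., 2018). Real local estimates are biased and skewed, and all in the same direction. Medians therefore incur a further error of order $1/n$ (Minsker, 2019; Yin et al., 2018), which exceeds $1/\sqrt{mn}$ once $m\gg n$. The Bernstein--von Mises theorem of Minsker and Yao (2025) needs at least $m=o(n)$. The bound of Yan et al.\ (2025) has a further term of order $n^{-3/4}$ and needs $m=O(\sqrt n)$. Those authors name the removal of this local bias as their first open problem.

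Several partial remedies are known. Corrections of a fixed order reduce bias or skewness by a power of $n$ (Hall, 1983; Beran, 1987; Zhang et al., 2013; Benussi et al., 2026). For light-tailed means, rates that are optimal up to logarithmic factors are available (Yin et al., 2018; see Ng et al., 2026, for the private setting). For discrete distributions, Qiao and Valiant (2018) reach $\alpha/\sqrt n$ by using the exact law of the counts. These results leave a more basic question open: for how many subsets can real data actually be turned into the ideal Gaussian experiment, and at what cost?

In this paper, we answer this question for bounded means and extend the construction to analytic models. Each subset adds a small amount of noise to its estimate. The law of the noise depends on the individual observations and cancels the non-Gaussian part of the sampling distribution to very high order. We call this operation \emph{Gaussianization}. It requires no communication between subsets, and the data may be discrete.

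We make three contributions. First, we determine the cost of Gaussianizing a bounded mean in fixed dimension, given a bound on the covariance. If the variance may exceed that bound by a factor $1+\eps$, with $Cn^{-1/3}\le\eps\le c$, the smallest achievable total variation error is
\[
\exp\big\{-\Theta\big(n\eps^3\log(1/\eps)\big)\big\}.
\]
It follows that the ideal experiment can be produced with vanishing loss exactly when $\log m=o(n)$. Second, for sub-exponential means in fixed dimension and $\log m=o(n^{1/3})$, we show that the minimax error under corrupted subsets is the Gaussian one, up to a factor $1+o(1)$ and an $o(1)$ change of confidence level. Third, under Conditions~\ref{c:growth} and~\ref{c:analytic} (quadratic growth and an analytic score), we Gaussianize general parametric models. This replaces the term $n^{-3/4}$ in the rate of min-max median aggregation by $\exp(-cn^{1/40})$. When $o(\sqrt m)$ subsets are corrupted and $\log m=o(n^{1/40})$, it also gives a Gaussian posterior with the efficiency of the full sample and asymptotically correct coverage.

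\subsection{Paper Organization and Notations}

Section~\ref{s:method} describes the obstacle and the identity behind our method. Section~\ref{s:theory} gives the matching bounds for means, and Section~\ref{s:models} treats general models. Section~\ref{s:alg} states the algorithms and checks two examples. Section~\ref{s:end} discusses limitations. The Appendix contains the proofs.

We write $|\cdot|$ for the Euclidean norm on $\R^p$ or $\mathbb C^p$, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The total mass of the absolute value of a signed measure is $\|\cdot\|_1$, and $\TV(P,Q)=\|P-Q\|_1/2$. The density of $\N(0,\Sigma)$ is $\phi_\Sigma$, with $\phi=\phi_I$, and $\Phi$ is the standard normal distribution function. The mean of $P$ is $\mu_P$. The median of an even number of values is the midpoint of the middle two. A \emph{rule} is a measurable function of the data and an independent random seed. Positive constants $c,C$ may change from line to line and are absolute unless we say otherwise.

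\section{Gaussianization of Subsets}\label{s:method}

\subsection{Preliminaries of Robust Aggregation}

A sample of $mn$ independent observations from $P$ is divided into $m$ subsets of size $n$. An adversary who sees the data and all random seeds may replace at most $\alpha m$ subsets. Let $\theta^*\in\R^p$ be the parameter of interest.

Suppose that the local posteriors are Gaussian with centers $\tilde\theta_1,\dots,\tilde\theta_m$ and a common spherical covariance. By Proposition~3 of Yan et al.\ (2025), their min-max median VB aggregate is Gaussian with center
\begin{equation}\label{e:minmax}
\hat\theta\in\argmin_{\theta\in\R^p}\ \max_{\theta'\in\R^p}\ \med_{1\le j\le m}\big\{|\theta-\tilde\theta_j|^2-|\theta'-\tilde\theta_j|^2\big\}.
\end{equation}
For the actual local posteriors, their Theorem~7 bounds the error of the aggregated mean by a multiple of
\begin{equation}\label{e:old}
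\frac{\alpha}{\sqrt n}+\sqrt{\frac{\log n}{mn}}+\Big(\frac{\log n}{n}\Big)^{3/4}.
\end{equation}
The last term is the cost of the Gaussian approximation.

We first study this approximation for a mean. For $L\ge1$, let $\cP(p,L)$ be the set of laws on $\R^p$ with covariance at most $I$ and $|X-\mu_P|\le L$ almost surely. The error of a rule $\tilde\mu$ based on $n$ observations is
\[
\mathrm{err}_\eps(\tilde\mu,P)=\TV\Big(\text{law of }\tilde\mu\text{ under }P,\ \N\big(\mu_P,\tfrac{1+\eps}{n}I\big)\Big).
\]
Under the Gaussian working likelihood, the local posterior, its powered versions and their variational approximations depend on the data only through the sample mean. The next result shows that no processing of these objects can improve on the Berry--Esseen rate.

\begin{proposition}\label{p:barrier}
For $n\ge C$ and $0\le\eps\le1$, every rule $\tilde\mu$ that uses the data only through the sample mean satisfies $\sup_{P\in\cP(1,3)}\mathrm{err}_\eps(\tilde\mu,P)\ge c/\sqrt n$.
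\end{proposition}

\subsection{An Unbiased Estimate of the Gaussian Density}

We therefore return to the individual observations. For $y_1,\dots,y_\nu\in\R^p$, define
\begin{equation}\label{e:q}
q=\prod_{i=1}^\nu(1-y_i^\top\nabla)\,\phi,\qquad S=\sum_{i=1}^\nu y_i,\qquad V=\sum_{i=1}^\nu y_iy_i^\top .
\end{equation}
The function $q$ is a polynomial times $\phi$. It integrates to one but can be negative. With a Poisson number of observations, it is an exactly unbiased estimate of a shifted Gaussian density.

\begin{proposition}\label{p:identity}
Let $y_1,y_2,\dots$ be i.i.d.\ and let $\nu\sim\mathrm{Poisson}(\lambda)$ be independent of them. Suppose that $\lambda\E y_1y_1^\top\preceq(1-\gamma)I$ for some $\gamma>0$. Then, for every $z\in\R^p$ and every event $\mathcal A$,
\[
\E q(z)=\phi(z-\lambda\E y_1),\qquad \big|\E[q(z)1_{\mathcal A}]\big|\le(2\pi\gamma)^{-p/2}\,\Prob(\mathcal A)^{1/2}.
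\]
\end{proposition}

If $q$ were nonnegative, a draw from it would be exactly Gaussian for every such law of $y_1$. The main work is to show that $q$ is very close to being nonnegative. When $V\preceq(1-\gamma)I$, we can write
\begin{equation}\label{e:q0}
q=q_0*\N\big(0,(1-\gamma)I-V\big),\qquad q_0=\prod_{i=1}^\nu(1-y_i^\top\nabla)\,\phi_{V+\gamma I}.
\end{equation}
Our basic rule, Algorithm~\ref{a:mean}, takes the $y_i$ to be centered and rescaled observations and replaces $q_0$ by its normalized positive part.

\begin{example}
Let $p=1$ and $y_1=\dots=y_\nu=b>0$, with $V=\nu b^2=1-\gamma$. Then $q(z)=b^\nu\mathrm{He}_\nu(z+1/b)\phi(z)$, where $\mathrm{He}_\nu$ is the probabilists' Hermite polynomial. This signed density has mean $\nu b$ and variance $\gamma$. The zeros of $\mathrm{He}_\nu$ are at most $2\sqrt\nu$, so $q$ is positive within $(1-\sqrt V)^2/b\ge\gamma^2/(4b)$ of its mean. That is at least $\gamma^{3/2}/(4b)$ standard deviations. For $b\asymp n^{-1/2}$, the square of this number has order $n\gamma^3$, which explains the cube in our bounds.
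\end{example}

\begin{remark}
The use of a Poisson product to estimate an exponential without bias comes from Monte Carlo methods (Wagner, 1987; Beskos et al., 2006). Here it is applied to the translation operator. Lou, Bresler and Pananjady (2024) turn signed kernels into randomized reductions from specified source families. Gaussian approximation in Le Cam's sense, with polynomial error, is studied by Mammen (1987) and Carter (2002). Exact comparison of large samples for two hypotheses is studied by Mu et al.\ (2021). In our problem the source law is unknown, the loss of information tends to zero, and the error must be small enough to survive $m$ independent repetitions.
\end{remark}

\section{Theory of Gaussianization}\label{s:theory}

Define the smallest achievable error by
\[
\Delta_{p,L}(n,\eps)=\inf_{\tilde\mu}\ \sup_{P\in\cP(p,L)}\mathrm{err}_\eps(\tilde\mu,P).
\]
It is nonincreasing in $\eps$, because a rule can add Gaussian noise to its output.

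\begin{theorem}\label{t:upper}
Let $0<\eps\le1$, $L\ge1$ and $n\eps^3\ge Cp^2L^2$.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{a:mean} satisfies $\mathrm{err}_\eps(\tilde\mu,P)\le\exp(-cn\eps^3/L^2)$ for every $P\in\cP(p,L)$.
\item[(b)] A refinement of this rule gives $\Delta_{p,L}(n,\eps)\le\exp\{-cn\eps^3\log(e/\eps)/L^2\}$.
\end{enumerate}
\end{theorem}

For example, in fixed dimension a variance inflation of $\eps=n^{-1/6}$ gives error at most $\exp(-c\sqrt n/L^2)$ for large $n$. The refinement in (b) replaces $q_0$ by a probability measure with many of the same moments. A second, smaller part of the data then supplies Gaussian smoothing that hides the remaining difference. Both the cube and the logarithm are optimal.

\begin{theorem}\label{t:lower}
For $p\ge1$, $L\ge2$ and $n^{-1/3}\le\eps\le c$,
\[
\Delta_{p,L}(n,\eps)\ge\exp\{-Cn\eps^3\log(1/\eps)\}.
\]
This holds even when $P$ is known to belong to a one-parameter family of rescaled Bernoulli laws.
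\end{theorem}

For fixed $p$ and $L\ge2$, the two theorems give
\[
\log\frac1{\Delta_{p,L}(n,\eps)}\asymp n\eps^3\log\frac1\eps,\qquad C_{p,L}\,n^{-1/3}\le\eps\le c .
\]
Thus any fixed polynomial accuracy is available at an inflation of order $n^{-1/3}$, and superpolynomial accuracy requires $\eps n^{1/3}\to\infty$. The theorems also determine how many subsets can be Gaussianized at once.

\begin{corollary}\label{c:threshold}
Fix $p$ and $L\ge2$, and let $m=m_n$. The following are equivalent as $n\to\infty$.
\begin{enumerate}
\item[(i)] There are $\eps_n\ge0$ with $\eps_n\to0$ and a rule, applied to each clean subset with an independent seed, such that the joint law of the $m$ outputs is within $o(1)$ of $\N(\mu_P,(1+\eps_n)I/n)^{\otimes m}$ in total variation, uniformly over $P\in\cP(p,L)$.
\item[(ii)] $\log m=o(n)$.
\end{enumerate}
\end{corollary}

\subsection{Minimax Error under Corrupted Subsets}

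A corrupted subset affects only its own output. Hence any guarantee for an aggregator of corrupted Gaussian vectors carries over to Gaussianized subsets, with its failure probability increased by at most $m$ times the error of the rule. This identifies the minimax error, including its constant.

Fix $p$, a seminorm $\|\cdot\|_*$ on $\R^p$, and $\kappa\ge2\sqrt p$. Let $\cP_\kappa$ be the set of laws with covariance at most $I$ and $\E\exp(|X-\mu_P|/\kappa)\le2$. It contains every $\N(\mu,I)$. Let $R_{m,n,\alpha}(\eta)$ be the infimum of the numbers $r$ for which some rule $\hat\mu$, using all subsets, satisfies
\[
\Prob\big(\|\hat\mu-\mu_P\|_*\le r\text{ for every corruption of at most }\alpha m\text{ subsets}\big)\ge1-\eta
\]
for all $P\in\cP_\kappa$. Let $R^{\rm G}_{m,\alpha}(\eta)$ be the same quantity for $n=1$ and the family $\{\N(\mu,I):\mu\in\R^p\}$.

\begin{corollary}\label{c:minimax}
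Let $0<\eps\le1$ and $\delta=Cn\exp(-c\eps n^{1/3})$, where $c,C$ depend only on $p$ and $\kappa$. For all $m$, $\alpha$ and $\eta\in(m\delta,1)$,
\[
R^{\rm G}_{m,\alpha}(\eta)\ \le\ \sqrt n\,R_{m,n,\alpha}(\eta)\ \le\ \sqrt{1+\eps}\;R^{\rm G}_{m,\alpha}(\eta-m\delta).
\]
\end{corollary}

When $\log m=o(n^{1/3})$, we can let both $\eps$ and $m\delta$ tend to zero. The comparison has no additive bias term, so it remains informative however small $\alpha$ is.

\section{Gaussianization in General Models with Local Latent Variables}\label{s:models}

Let $\ell(\theta,x)$ be a log-likelihood on $\Theta\subset\R^p$, possibly misspecified. If the model has local latent variables, they are integrated out in $\ell$. No likelihood is raised to a power, so the inconsistency that Yan et al.\ (2025) found for powered complete-data likelihoods does not arise. Write $\psi=\nabla_\theta\ell$ and
\[
H=-\E\nabla\psi(\theta^*,X),\qquad J=\E\psi(\theta^*,X)\psi(\theta^*,X)^\top,\qquad \Sigma=H^{-1}JH^{-1}.
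\]
The matrix $\Sigma$ is the asymptotic covariance of the maximum likelihood estimator. In this section and its proofs, $p$ is fixed and constants may depend on the model and on $P$.

\begin{condition}\label{c:growth}
The set $\Theta$ is compact and convex, and $\theta^*$ is an interior point. For some $c_\ell>0$ and all $\theta\in\Theta$, $\E\{\ell(\theta^*,X)-\ell(\theta,X)\}\ge c_\ell|\theta-\theta^*|^2$.
\end{condition}

\begin{condition}\label{c:analytic}
There is a known measurable function $G\ge1$ with $\E e^{tG(X)}<\infty$ for some $t>0$. For each $x$, the score $\psi(\cdot,x)$ extends holomorphically to the points of $\mathbb C^p$ at distance less than $1/G(x)$ from $\Theta$, and $|\psi(\cdot,x)|\le G(x)$ there.
\end{condition}

Condition~\ref{c:growth} is essentially the growth condition of Yan et al.\ (2025). Condition~\ref{c:analytic} asks for more smoothness than their three derivatives, but it allows the derivatives to be unbounded in $x$. Section~\ref{s:alg} verifies both conditions for linear regression and Gaussian mixtures, the two models of that paper.

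Algorithm~\ref{a:model} maps one subset to a Gaussian distribution $\N(\tilde\theta,\tilde\Sigma/n)$, which takes the place of the local variational posterior. It uses only $\ell$, $\Theta$ and $G$.

\begin{theorem}\label{t:model}
Assume Conditions~\ref{c:growth} and~\ref{c:analytic}, and let $n\ge C$. There is a random positive definite matrix $\Sigma_n$, with $\|\Sigma_n-\Sigma\|\le Cn^{-1/40}$ surely, such that the law of $(\tilde\theta,\tilde\Sigma)$ is within
\[
\delta_n=C\exp(-cn^{1/40})
\]
in total variation of the law of $(\theta^*+n^{-1/2}\Sigma_n^{1/2}Z,\ \Sigma_n)$, where $Z\sim\N(0,I)$ is independent of $\Sigma_n$.
\end{theorem}

In particular, the credible ellipsoids of $\N(\tilde\theta,\tilde\Sigma/n)$ have coverage error at most $\delta_n$, with no first-order loss of efficiency. The exponent $1/40$ has not been optimized.

\subsection{Statistical Rate of the Aggregated Posterior}

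Let subset $j$ report $(\tilde\theta_j,\tilde\Sigma_j)$, and let $\hat\theta$ be the min-max median \eqref{e:minmax}. To obtain full efficiency, we also consider Huber's (1964) estimator $\check\theta$. Its $l$th coordinate solves
\[
\sum_{j=1}^m\mathrm{clip}_B\big(\sqrt n(\tilde\theta_{jl}-\check\theta_l)\big)=0,\qquad \mathrm{clip}_B(x)=\max\{-B,\min(x,B)\}.
\]
Let $\check\Sigma$ be the entrywise median of the symmetric matrices $\tilde\Sigma_j$.

\begin{theorem}\label{t:agg}
Assume Conditions~\ref{c:growth} and~\ref{c:analytic}, and let $n\ge C$.
\begin{enumerate}
\item[(a)] Let $m\ge1$, $t>0$ and $\varrho=\alpha+C\sqrt{(p+t)/m}+\delta_n<1/2$. With probability at least $1-e^{-t}$, for every corruption of at most $\alpha m$ subsets,
\[
|\hat\theta-\theta^*|\le2\Big(\frac{\|\Sigma\|+Cn^{-1/40}}{n}\Big)^{1/2}\Phi^{-1}\Big(\frac12+\varrho\Big).
\]
\item[(b)] Let $m,n,B\to\infty$ with $\log m=o(n^{1/40})$ and $B\alpha\sqrt m\to0$. Under every adversary, $\sqrt{mn}(\check\theta-\theta^*)$ converges in law to $\N(0,\Sigma)$, and $\check\Sigma\to\Sigma$ in probability. If $\Sigma$ is nonsingular, the credible ellipsoids of $\N(\check\theta,\check\Sigma/(mn))$ have asymptotically nominal coverage.
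\end{enumerate}
\end{theorem}

When $\varrho$ is bounded away from $1/2$, part (a) gives
\[
|\hat\theta-\theta^*|\le C\Big(\frac\alpha{\sqrt n}+\sqrt{\frac{p+t}{mn}}+\frac{\delta_n}{\sqrt n}\Big).
\]
The first two terms are necessary already in the Gaussian location model. The third is negligible for $m\le\exp(cn^{1/40})$, whereas the third term of \eqref{e:old} dominates the second once $m$ is much larger than $\sqrt n$. In part (b), a suitable $B$ exists whenever $o(\sqrt m)$ subsets are corrupted.

\section{Algorithms and Examples}\label{s:alg}

\subsection{Algorithm for a Mean}

\begin{algorithm}\label{a:mean}
The input is $X_1,\dots,X_n$ and $\eps\in(0,1]$. Put $n_0=\lceil\eps n/16\rceil$, $\lambda=(1-\eps/4)n$, $s^2=(1+\eps)/n$ and $\gamma=\eps/8$.
\begin{enumerate}
\item Let $a$ be the average of the first $n_0$ observations. Draw $\nu\sim\mathrm{Poisson}(\lambda)$. If $\nu>n-n_0$, return $a$.
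\item Put $y_i=(X_{n_0+i}-a)/(\lambda s)$ for $i\le\nu$. If $V\preceq(1-\gamma)I$ fails, return $a$.
\item Draw $z_0$ from the density proportional to $\max(q_0,0)$, with $q_0$ as in \eqref{e:q0}. Independently draw $z_1\sim\N(0,(1-\gamma)I-V)$.
\item Return $\tilde\mu=a+s(z_0+z_1)$.
\end{enumerate}
\end{algorithm}

For fixed $p$, the polynomial factor of $q_0$ can be computed in $O(n^{p+1})$ arithmetic operations by applying one operator at a time. By Lemma~\ref{l:positive}, on a ball carrying all but exponentially little of its mass, $q_0$ is at most $3^{p/2}$ times the density of $\N(S,3\gamma I/2)$. Rejection sampling on this ball therefore implements step~3 to the accuracy of Theorem~\ref{t:upper}(a).

\subsection{Algorithm for a General Model}

We write $\theta^*$ as a pilot estimate, plus a linear correction, plus a small nonlinear remainder. We then Gaussianize the last two terms separately. The remainder is estimated by evaluating the terms of a Taylor series on independent samples, a bias reduction device used by Ibragimov, Nemirovskii and Khasminskii (1986) and Koltchinskii and Li (2023).

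Let $f_1,\dots,f_k$ be holomorphic maps from a neighborhood of $0\in\mathbb C^p$ to $\mathbb C^p$. For small $t\in\mathbb C^k$, let $v(t)$ be the solution near zero of $v=\sum_lt_lf_l(v)$, and define
\[
T_k(f_1,\dots,f_k)=\frac1{k!}\,\partial_{t_1}\cdots\partial_{t_k}v(0).
\]
For instance, $T_1(f)=f(0)$ and $2T_2(f_1,f_2)=\nabla f_1(0)f_2(0)+\nabla f_2(0)f_1(0)$.

\begin{algorithm}\label{a:model}
The input is one subset. Put $\beta=n^{1/40}$, $K=\lceil\beta\rceil$, $\bar\ell=\ell\,1\{G\le\beta\}$ and $\bar\psi=\psi\,1\{G\le\beta\}$. Steps 1--3 use disjoint observations and independent seeds.
\begin{enumerate}
\item Use $\lceil\beta^{39}\rceil$ observations. Let $\theta_0$ maximize the average of $\bar\ell$ over $\Theta$. Let $\hat H$ and $\hat J$ be the averages of $-\nabla\bar\psi$ and $\bar\psi\bar\psi^\top$ at $\theta_0$. Put $A=\hat H^{-1}$, or $A=I$ if $\hat H$ is singular. Put $\Sigma_0=A\hat JA+I/\beta$ and $f_x(v)=v+A\bar\psi(\theta_0+v,x)$.
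\item Let $\hat f_1,\dots,\hat f_K$ be averages of $f_X$ over disjoint groups of $\lceil\beta^{20}\rceil$ observations, and form
\[
W=\sum_{k=2}^KT_k(\hat f_1,\dots,\hat f_k),\qquad \bar W=W\,1\{|W|\le\beta^{-23/2}\}.
\]
Produce $n_1=\lfloor\beta^{18}/4\rfloor$ such vectors from disjoint data. Apply Algorithm~\ref{a:mean} with $\eps=1$ to the vectors $\beta^{23/2}\bar W$, and call the output $U_1$.
\item Apply Algorithm~\ref{a:mean} with $\eps=1/\beta$ to the vectors $\Sigma_0^{-1/2}f_X(0)$ from the remaining $n_2\ge(1-3/\beta)n$ observations, and call the output $U_2$.
\item Return
\[
\tilde\theta=\theta_0+\beta^{-23/2}U_1+\Sigma_0^{1/2}U_2,\qquad
\tilde\Sigma=\frac{2n}{\beta^{23}n_1}I+\frac{(1+1/\beta)n}{n_2}\Sigma_0 .
\]
\end{enumerate}
\end{algorithm}

\begin{example}[Linear regression]
Let $\theta=(b,\sigma^2)$ and $\ell=-\frac12\log\sigma^2-(y-x^\top b)^2/(2\sigma^2)$. Take $\Theta$ compact and convex, with $\sigma^2$ bounded away from zero. The score is a polynomial in $b$ and $1/\sigma^2$, so Condition~\ref{c:analytic} holds with $G=C(1+|x|^2+y^2)$ for sub-Gaussian data. Suppose that $\E xx^\top$ is nonsingular and that the best linear fit, together with its residual variance, is interior to $\Theta$. This point is then the unique maximizer of $\E\ell$ and has a nonsingular Hessian, so compactness gives Condition~\ref{c:growth}. The true errors may be skewed and heteroscedastic.
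\end{example}

\begin{example}[Gaussian mixture]
Consider an equal-weight mixture of $p$ unit-variance normal distributions, with $\Theta=\{-R\le\theta_1\le\dots\le\theta_p\le R\}$ and data generated at an interior $\theta^*$. The score is
\[
\psi_l(\theta,x)=(x-\theta_l)\,\frac{e^{\theta_lx-\theta_l^2/2}}{\sum_ke^{\theta_kx-\theta_k^2/2}}.
\]
A complex perturbation of size at most $c_R/(1+|x|)$ changes each exponent by at most $1/4$. The real part of the denominator then keeps at least half its value. Condition~\ref{c:analytic} therefore holds with $G=C_{p,R}(1+|x|)$. Condition~\ref{c:growth} follows from identifiability, compactness and the linear independence of the functions $\phi'(\cdot-\theta_l^*)$.
\end{example}

\section{Concluding Remarks}\label{s:end}

In the models considered here, the polynomial restrictions on the number of subsets come from the way each subset is summarized. For a bounded mean, the local posterior cannot be Gaussianized beyond the order $n^{-1/2}$. The observations behind it can be Gaussianized to exponential accuracy, at a cost that Theorems~\ref{t:upper} and~\ref{t:lower} determine up to constants in the exponent.

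Several limitations remain. The matching bounds concern bounded means. For general models we prove only the upper bound $C\exp(-cn^{1/40})$, and it does not cover likelihoods with finitely many derivatives. We do not know the best dependence on $p$. Our implementation of Algorithm~\ref{a:mean} is exponential in $p$, and direct evaluation of $T_k$ is at least exponential in $k$. Finally, our constants are large, and we make no claim about performance at moderate sample sizes.

\appendix
\section{Appendix: Proofs}

We use two classical facts about a polynomial $D$ of degree at most $K$ with $|D|\le1$ on $[-1,1]$ (Borwein and Erd\'elyi, 1995). Markov's inequality gives $|D'|\le K^2$ on $[-1,1]$. Bernstein's growth bound gives
\begin{equation}\label{e:growth}
|D(\zeta)|\le\big(|\zeta|+|\zeta^2-1|^{1/2}\big)^K,\qquad\zeta\in\mathbb C .
\end{equation}

\subsection{Proofs of Propositions~\ref{p:barrier} and~\ref{p:identity}}

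\begin{proof}[Proof of Proposition~\ref{p:barrier}]
Let $\delta$ be the supremum. We may assume that $\delta\le n^{-1/2}$. Let $\mathsf K$ be the Markov kernel from $\sqrt n\bar X$ to $\sqrt n\tilde\mu$. It is a contraction for $\|\cdot\|_1$.

Let $P_+$ be the standardized $\mathrm{Beta}(2,1)$ law, with third moment $\varkappa\ne0$, and let $P_-$ be its reflection. Both laws and all their translates belong to $\cP(1,3)$. For a standardized law with bounded density and a finite third moment, the first-order Edgeworth expansion of the density has error $o(n^{-1/2})/(1+|x|^3)$ uniformly in $x$ (Bhattacharya and Rao, 1976, Theorem~19.2). Hence $\sqrt n\bar X$ has density $\phi\mp\varkappa\phi'''/(6\sqrt n)+o(n^{-1/2})$ in $L^1$ under $P_\pm$. The two laws have the same target, so
\begin{equation}\label{e:third}
\|\mathsf K\phi'''\|_1\le12\sqrt n\,\delta/|\varkappa|+o(1).
\end{equation}
Translating $P_+$ gives $\|\mathsf K\phi(\cdot-h)-\phi_{1+\eps}(\cdot-h)\|_1\le2\delta+o(1)$ for all $h$. Approximating third derivatives by third differences with step $\eta$ yields
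\[
\|\mathsf K\phi'''\|_1\ge\|\phi_{1+\eps}'''\|_1-C\eta-8\eta^{-3}\{2\delta+o(1)\}.
\]
For a small fixed $\eta$ and large $n$, the right side is bounded below by a positive constant, uniformly in $\eps\in[0,1]$. Now apply \eqref{e:third}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:identity}]
The Fourier transform of $q$ is $\hat q(\xi)=e^{-|\xi|^2/2}\prod_{i\le\nu}(1+\ii\xi^\top y_i)$. For integrable $f$, we have $\E\prod_{i\le\nu}\{1+f(y_i)\}=\exp\{\lambda\E f(y_1)\}$. Therefore
\[
\E\hat q(\xi)=e^{-|\xi|^2/2+\ii\lambda\xi^\top\E y_1},\qquad
\E|\hat q(\xi)|^2=e^{-|\xi|^2+\lambda\E(\xi^\top y_1)^2}\le e^{-\gamma|\xi|^2}.
\]
The second bound allows us to exchange expectation and Fourier inversion, which gives the identity. The inequality follows by integrating $\E|\hat q(\xi)1_{\mathcal A}|\le e^{-\gamma|\xi|^2/2}\Prob(\mathcal A)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

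In the next two lemmas the $y_i$ are fixed, with $|y_i|\le b$ and $V\preceq I$, and $0<\gamma\le1$. We put
\[
r=\frac{\gamma^{3/2}}{8b},\qquad g(w)=\gamma^{p/2}q_0(S+\sqrt\gamma\,w).
\]
The first lemma applies the saddlepoint method (Daniels, 1954) to the signed density $g$.

\begin{lemma}\label{l:positive}
If $r\ge72p$, then
\begin{gather}
\tfrac12(3\pi)^{-p/2}e^{-|w|^2}\le g(w)\le\pi^{-p/2}e^{-|w|^2/3}\quad\text{for }|w|<r/4,\label{e:in}\\
\int_{|w|\ge r/4}e^{r|w|/36}\,|g(w)|\,dw\le e^{-r^2/144}.\label{e:out}
\end{gather}
\end{lemma}

\begin{proof}
Put $x_i=y_i/\sqrt\gamma$. Then $\sum x_ix_i^\top\preceq I/\gamma$ and $\sum|x_i|^3\le p/(8r)$. Integration by parts gives, for $u\in\mathbb C^p$,
\[
\int e^{u^\top w}g(w)\,dw=e^{u^\top u/2}\prod_i(1+u^\top x_i)\,e^{-u^\top x_i+(u^\top x_i)^2/2}.
\]
For real $u$ with $|u|\le r$ we have $|u^\top x_i|\le\gamma/8$, so the right side is positive. Let $\Psi(u)$ be its logarithm. Then $\Psi(0)=0$ and $\nabla\Psi(0)=0$, and the Hessian is
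\[
\Gamma_u=I+\sum_i\big\{1-(1+u^\top x_i)^{-2}\big\}x_ix_i^\top .
\]
Since $|1-(1+t)^{-2}|\le4|t|$ for $|t|\le1/8$, we get $I/2\preceq\Gamma_u\preceq3I/2$. Hence $|u|^2/4\le\Psi(u)\le3|u|^2/4$.

Let $x_i'=x_i/(1+u^\top x_i)$ and $\chi(t)=(1+\ii t)e^{-\ii t-t^2/2}$. We have $|\chi|\le1$. Also $\chi'(t)=-\ii t^2e^{-\ii t-t^2/2}$, so $|\chi(t)-1|\le|t|^3/3$. Fourier inversion of $e^{u^\top w}g(w)$ gives the exact formula
\begin{equation}\label{e:saddle}
g(w)=\frac{e^{\Psi(u)-u^\top w}}{(2\pi)^{p/2}(\det\Gamma_u)^{1/2}}\;
\E\Big[e^{\ii\xi^\top(\nabla\Psi(u)-w)}\prod_i\chi(\xi^\top x_i')\Big],\qquad\xi\sim\N(0,\Gamma_u^{-1}).
\end{equation}
In particular, for every $w$ and every real $u$ with $|u|\le r$,
\begin{equation}\label{e:envelope}
|g(w)|\le\pi^{-p/2}\exp(3|u|^2/4-u^\top w).
\end{equation}

Suppose that $|w|<r/4$. Taking $u=2w/3$ in \eqref{e:envelope} gives the upper bound in \eqref{e:in}. The function $\Psi(u)-u^\top w$ vanishes at zero and is positive on the sphere $|u|=r$. It therefore has an interior minimizer $u$, at which $\nabla\Psi(u)=w$ and $\Psi(u)-u^\top w\ge-|w|^2$. For this $u$, the expectation in \eqref{e:saddle} is real and differs from one by at most
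\[
\frac13\sum_i\E|\xi^\top x_i'|^3\le\frac{1.6\cdot2^{3/2}(8/7)^3}{3}\sum_i|x_i|^3\le\frac p{3r}<\frac12 .
\]
This gives the lower bound in \eqref{e:in}.

If $|w|\ge r/4$, taking $u=rw/(6|w|)$ in \eqref{e:envelope} gives $|g(w)|\le e^{-r|w|/12}$. Using $|w|\ge\sum_l|w_l|/\sqrt p$, we bound the integral in \eqref{e:out} by
\[
e^{-r^2/144}\int e^{-r|w|/36}\,dw\le e^{-r^2/144}(72\sqrt p/r)^p\le e^{-r^2/144}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:moments}
Let $r\ge Cp$ and $K=\lfloor r^2/1728\rfloor$. There is a probability measure $Q_0$, depending measurably on the $y_i$, such that for every $\omega>0$,
\[
\|(Q_0-q_0)*\N(0,\omega I)\|_1\le4\,(C\gamma/\omega)^{(K+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $D$ be a polynomial of degree at most $K$ that is nonnegative on $\{|w|\le r/4\}$. We claim that $\int Dg\ge0$. Let $M$ be the maximum of $D$ on $\mathbb B=\{|w|\le r/24\}$, attained at $w_0$. Applying \eqref{e:growth} on lines through the origin gives
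\[
|D(w)|\le M(48|w|/r)^K\le Me^{r|w|/36},\qquad w\notin\mathbb B .
\]
By \eqref{e:out}, the region $|w|\ge r/4$ contributes at most $Me^{-r^2/144}$ to $\int|Dg|$.

Markov's inequality on segments starting at $w_0$ gives $D\ge M/2$ on $w_0+(\mathbb B-w_0)/(4K^2)$. This ball lies in $\mathbb B$ and has volume at least $r^{-4p}$. By \eqref{e:in}, the region $|w|<r/4$ contributes at least
\[
\tfrac14M(3\pi)^{-p/2}r^{-4p}e^{-r^2/576}
\]
to $\int Dg$. This is at least $Me^{-r^2/144}$ when $r\ge Cp$, which proves the claim.

Since $\int g=1$, the separating hyperplane theorem shows that the vector of moments of $g$ up to degree $K$ lies in the convex hull of the moment vectors of points in $\{|w|\le r/4\}$. Hence a probability measure $g^\circ$ on this ball has the same moments. The moment map is continuous on the compact space of such measures, so $g^\circ$ can be selected measurably. Let $Q_0$ be its image under $w\mapsto S+\sqrt\gamma w$.

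The $j$th derivative of $\phi$ in a unit direction has $L^1$ norm at most $\sqrt{j!}$. Thus the Taylor expansion of $x\mapsto\phi(\cdot-x)$ to degree $K$ has remainder at most $|x|^{K+1}/\sqrt{(K+1)!}$ in $L^1$. The polynomial terms cancel between $g^\circ$ and $g$, so the norm in the lemma is at most
\[
\frac{(\gamma/\omega)^{(K+1)/2}}{\sqrt{(K+1)!}}\Big(\int|w|^{K+1}\,dg^\circ+\int|w|^{K+1}|g|\,dw\Big).
\]
The bracket is at most $4r^{K+1}$, by Lemma~\ref{l:positive} and the inequality $|w|^{K+1}\le r^{K+1}e^{r|w|/36}$. Finally, $(K+1)!\ge\{r^2/(1728e)\}^{K+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Write $\mu=\mu_P$, $\tau=n\eps^3/L^2$ and $R^2=\tau/\eps$. By assumption, $R^2\ge\tau\ge Cp^2$ and $1/\eps\le R^2$. For the analysis, extend the data to an infinite i.i.d.\ sequence, so that $q$ is defined for every $\nu$.

\emph{Step 1: the algorithm rarely stops early.} For independent centered vectors of norm at most $L$, the average of $n_0$ terms has norm above $t$ with probability at most $2e^{-n_0t^2/(2L^2)}$ (Pinelis, 1994). So $|a-\mu|^2\le\eps/8$ except with probability $2e^{-R^2/256}$. Condition on such an $a$. Since $\lambda s^2\ge1+\eps/2$,
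\[
|y_i|\le b:=\frac{3L}{\sqrt n},\qquad
\lambda\E y_1y_1^\top\preceq\frac{1+\eps/8}{1+\eps/2}I\preceq\Big(1-\frac\eps4\Big)I,\qquad
\lambda\E y_1=h:=\frac{\mu-a}s .
\]
Let $\mathcal E=\{\nu\le n-n_0,\ V\preceq(1-\gamma)I\}$. As $n-n_0\ge\lambda+\eps n/8$, the first requirement fails with probability at most $e^{-cn\eps^2}$. For a unit vector $u$, the variable $u^\top Vu$ is compound Poisson, with jumps and variance at most $b^2$. By Bernstein's inequality, it differs from its mean by more than $\eps/16$ with probability at most $2e^{-cR^2}$. A $1/4$-net of at most $9^p$ unit vectors then controls $\|V-\E V\|$ by $\eps/8$. Hence $\Prob(\mathcal E^c)\le e^{-cR^2}$.

\emph{Step 2: replacing $q$ by a probability measure.} Suppose that, on $\mathcal E$, we draw $z$ from a probability measure $Q$ with $\|(Q-q)*\N(0,\omega I)\|_1\le\delta_0$, where $0\le\omega\le1$. Off $\mathcal E$, put $z=0$. Let $Z\sim\N(0,I)$ be independent. We claim that
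\begin{equation}\label{e:transfer}
\TV\big(\text{law of }z+\sqrt\omega Z,\ \N(h,(1+\omega)I)\big)\le\delta_0+e^{-cR^2}.
\end{equation}
By Proposition~\ref{p:identity}, $\E[q1_{\mathcal E}]$ differs from $\phi(\cdot-h)$ by at most $R^pe^{-cR^2}$ at every point. This bound is preserved by convolution with $\N(0,\omega I)$. The law of $z+\sqrt\omega Z$ dominates the measure $\E[Q1_{\mathcal E}]*\N(0,\omega I)$. Intersecting a Borel set $F$ with the ball of radius $R$ around $h$, we obtain
\[
\N(h,(1+\omega)I)(F)-\Prob(z+\sqrt\omega Z\in F)\le\Prob(\sqrt2|Z|>R)+\delta_0+(2R)^pR^pe^{-cR^2}.
\]
Since $R^2\ge Cp^2$, this proves \eqref{e:transfer}.

\emph{Step 3: proof of (a).} Here $r^2$ is a fixed multiple of $\tau$, so Lemma~\ref{l:positive} applies on $\mathcal E$. The negative part of $q_0$ has mass at most $e^{-r^2/144}$. Its normalized positive part is therefore within $2e^{-r^2/144}$ of $q_0$ in $L^1$. By \eqref{e:q0}, the bound \eqref{e:transfer} holds for $z=z_0+z_1$, with $\omega=0$ and $\delta_0=2e^{-r^2/144}$. The map $z\mapsto a+sz$ sends $\N(h,I)$ to $\N(\mu,s^2I)$, which does not depend on $a$. Averaging over $a$ proves (a).

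\emph{Step 4: proof of (b).} By (a), we may assume that $\eps$ is below a small constant. It suffices to obtain the stated accuracy with inflation $1+3\eps$ and then rename $\eps$. Divide the data into parts of sizes $n'=\lceil\sqrt\eps\,n\rceil$ and $n''=n-n'\ge n/2$.

Apply Algorithm~\ref{a:mean} to the first part with parameter $\sqrt\eps$. By (a), its output $\tilde\mu'$ may be replaced by $\mu+\{(1+\sqrt\eps)/n'\}^{1/2}Z$ at a cost of $e^{-cR^2}$. Apply Algorithm~\ref{a:mean} to the second part with parameter $\eps$, but draw $z_0$ from the measure $Q_0$ of Lemma~\ref{l:moments}. Write its output as $a+sz$, where now $s^2=(1+\eps)/n''$. After the replacement, the weighted average $\{n'\tilde\mu'+n''(a+sz)\}/n$ equals
\[
\frac{n'}n\mu+\frac{n''}n\big\{a+s(z+\sqrt\omega Z)\big\},\qquad
\omega=\frac{n'(1+\sqrt\eps)}{n''(1+\eps)}\in[\sqrt\eps,1].
\]
By Lemma~\ref{l:moments}, \eqref{e:transfer} holds with $\delta_0=4(C\sqrt\eps)^{c\tau}\le\exp\{-c'\tau\log(e/\eps)\}$. Also $R^2\ge\tau\log(e/\eps)$. The weighted average is therefore within the required distance of a Gaussian law with mean $\mu$ and covariance
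\[
\frac{n'(1+\sqrt\eps)+n''(1+\eps)}{n^2}\,I\preceq\frac{1+3\eps}n\,I .
\]
Adding independent Gaussian noise makes the covariance equal to the right side.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

The idea is that an accurate rule must add noise whose first $O(n\eps^3)$ moments are almost prescribed, and that no probability distribution has these moments.

By using only the first coordinate, we may take $p=1$. Let $\sigma=\sqrt2/3$, and let $P_\vartheta$ be the law of $\sigma^{-1}\mathrm{Bernoulli}(\vartheta)$. Then $P_\vartheta\in\cP(1,2)$ for $\vartheta\in[1/4,1/3]$. Fix a rule with error at most $\delta$ on this family. Put $\tau=n\eps^3\ge1$ and
\[
h(\vartheta)=\frac{\sqrt n(\vartheta-1/3)}\sigma,\qquad S=\sqrt n\Big(\bar X-\frac1{3\sigma}\Big),\qquad
Y=\mathrm{clip}_{10\sqrt n}\Big(\sqrt n\Big(\tilde\mu-\frac1{3\sigma}\Big)\Big).
\]
Expectations without a subscript are taken at $\vartheta=1/3$.

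\emph{Step 1: joint moments of $S$ and $Y$.} For an integer $0\le k\le n$ and $Z\sim\N(0,1)$, let
\[
D_k(\vartheta)=\E_\vartheta Y^k-\E\big(h(\vartheta)+\sqrt{1+\eps}\,Z\big)^k .
\]
This is a polynomial in $\vartheta$ of degree at most $n$. For $\vartheta\in[1/4,1/3]$, the Gaussian variable has $L^{2n}$ norm at most $3\sqrt n$, and it exceeds $10\sqrt n$ in absolute value with probability at most $e^{-18n}$. Hence, on this interval,
\[
|D_k|\le\delta_1(10\sqrt n)^k,\qquad\delta_1=2\delta+e^{-9n}.
\]

Let $\Lambda(t)=\log\E e^{tS}$. The law $P_{1/3}$ has variance one and third cumulant $1/\sqrt2$. So $\Lambda$ is holomorphic for $|t|\le c\sqrt n$, and there
\[
\Lambda(t)=\frac{t^2}2+\frac{t^3}{6\sqrt{2n}}+O\Big(\frac{|t|^4}n\Big).
\]
Tilting the sample by $e^{tS}$ gives the parameter $\vartheta(t)=\{1+2e^{-t/(\sigma\sqrt n)}\}^{-1}$, and $h(\vartheta(t))=\Lambda'(t)$. Define
\[
\mathcal M(t,u)=\exp\{\Lambda(t)+u\Lambda'(t)+(1+\eps)u^2/2\}.
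\]
For real $t$, and then for complex $|t|\le c\sqrt n$ by analytic continuation,
\[
\E[e^{tS}Y^k]-\partial_u^k\mathcal M(t,0)=e^{\Lambda(t)}D_k(\vartheta(t)).
\]
On the disc $|t|\le t_0:=\eps^6\sqrt n$, we have $|\vartheta(t)-1/3|\le C\eps^6$ and $|\Lambda(t)|\le C\tau$. By \eqref{e:growth}, rescaled to $[1/4,1/3]$, the right side is at most $\delta_1e^{C\tau}(10\sqrt n)^k$ in modulus. Cauchy's estimate gives
\begin{equation}\label{e:joint}
\big|\E S^jY^k-\partial_t^j\partial_u^k\mathcal M(0,0)\big|\le\delta_1e^{C\tau}\,j!\,t_0^{-j}(10\sqrt n)^k .
\end{equation}

\emph{Step 2: the prescribed moments are impossible.} The moments prescribed for $Y-S$ are the derivatives at zero of
\[
M(u)=\mathcal M(-u,u)=\exp\Big\{\frac{\eps u^2}2+\frac{u^3}{3\sqrt{2n}}+O\Big(\frac{|u|^4}n\Big)\Big\}.
\]
Let $u_0=-3\eps\sqrt{2n}$. For small $\eps$ we have $\log M(u_0)=-\{9+O(\eps)\}\tau\le-4$. Also $|M(u)|\le e^{C\tau}$ for complex $|u|\le2|u_0|$. Choose an even $K\ge2$ of order $\tau$ such that $e^{C\tau}2^{-K}\le1/4$. Since $\eps$ is small, $K\le n$. Using $M(0)=1$, $M'(0)=0$ and Cauchy's estimate for the tail of the series, we get
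\[
\sum_{l=2}^K\frac{M^{(l)}(0)\,u_0^l}{l!}\le e^{-4}-1+\frac14\le-\frac12 .
\]
On the other hand, $\sum_{l=2}^Kx^l/l!\ge0$ for all real $x$. Indeed, for $x<0$, a Taylor polynomial of even degree of $e^x$ is at least $e^x\ge1+x$. Put $x=u_0(Y-S)$, take expectations, and subtract the previous display. By \eqref{e:joint},
\[
\frac12\le\delta_1e^{C\tau}\sum_{j=0}^K\Big(\frac{|u_0|}{t_0}\Big)^j\ \sum_{k=0}^K\frac{(10\sqrt n\,|u_0|)^k}{k!}.
\]
We have $|u_0|/t_0\le\eps^{-6}$ and $10\sqrt n|u_0|\le43\tau\eps^{-2}$. The two sums are therefore at most $2\eps^{-6K}$ and $\eps^{-2K}e^{43\tau}$. It follows that $\delta_1\ge\exp\{-C\tau\log(1/\eps)\}$. For small $\eps$ this bound is at least $e^{-n}$, so the term $e^{-9n}$ in $\delta_1$ can be absorbed. \qed

\subsection{Proofs of Corollaries~\ref{c:threshold} and~\ref{c:minimax}}

\begin{proof}[Proof of Corollary~\ref{c:threshold}]
Under (ii), choose $\eps_n\to0$ with $n\eps_n^3/(1+\log m)\to\infty$. By Theorem~\ref{t:upper}(a), the joint error is at most $m\exp(-cn\eps_n^3/L^2)\to0$.

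Conversely, if $\TV(Q,Q')=\delta$, Hoeffding's inequality gives $\TV(Q^{\otimes m},Q'^{\otimes m})\ge1-2e^{-m\delta^2/2}$. So (i) implies $\Delta_{p,L}(n,\eps_n)\le2/\sqrt m$ for large $n$. Theorem~\ref{t:lower}, applied with $\max(\eps_n,n^{-1/3})$, gives $\Delta_{p,L}(n,\eps_n)\ge e^{-o(n)}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:minimax}]
Given $Y_j\sim\N(\sqrt n\mu,I)$, form a subset with entries $Y_j/\sqrt n+\xi_{ji}-\bar\xi_j$, $i\le n$, where the $\xi_{ji}$ are independent standard Gaussian vectors with average $\bar\xi_j$. The entries are i.i.d.\ $\N(\mu,I)$, and corrupting one $Y_j$ corrupts one subset. This proves the first inequality.

For the second, put $L=\eps n^{1/3}$. We may assume that $L$ is large, since otherwise $\delta\ge1$. Let $X'=X$ if $|X-\mu_P|\le L$, and $X'=\mu_P$ otherwise. The two variables differ with probability $\pi_0\le2e^{-L/\kappa}$, their means differ by at most $\sqrt{\pi_0}$, and the law of $X'$ belongs to $\cP(p,2L)$. By Theorem~\ref{t:upper}(a), Algorithm~\ref{a:mean} has error at most $e^{-cL}+n\pi_0+\sqrt{n\pi_0}\le\delta$ under $P$. Apply it to each subset, multiply the outputs by $\sqrt{n/(1+\eps)}$, apply a nearly optimal Gaussian rule, and rescale.
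\end{proof}

\subsection{Proof of Theorem~\ref{t:model}}

For a map $f$ that is holomorphic near the ball $\{v\in\mathbb C^p:|v|\le\rho\}$, let $\|f\|_\rho$ be the maximum of $|f|$ on that ball.

\begin{lemma}\label{l:fixed}
The map $T_k$ is multilinear. Its coordinates are real polynomials in the derivatives of its arguments at zero, and
\[
|T_k(f_1,\dots,f_k)|\le\rho\prod_{l=1}^k\frac{4e\|f_l\|_\rho}\rho .
\]
If $\|f\|_\rho<\rho/4$, then $f$ is a $1/2$-contraction of $\{|v|\le\rho/2\}$ with fixed point $\sum_{k\ge1}T_k(f,\dots,f)$.
\end{lemma}

\begin{proof}
If $\|f\|_\rho\le\rho/4$, then $f$ maps $\{|v|\le\rho/2\}$ into itself, and Cauchy's estimate gives $\|\nabla f\|\le1/2$ there. This applies to $\sum_lt_lf_l$ on the polydisc $|t_l|\le\rho/(4k\|f_l\|_\rho)$. The fixed point $v(t)$ is a uniform limit of holomorphic iterates, so it is holomorphic and bounded by $\rho$. Cauchy's estimate and $k^k\le e^kk!$ give the stated bound.

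Differentiate $v=\sum_lt_lf_l(v)$ once in each $t_l$ at $t=0$. By the chain rule and induction on $k$, the result is a finite sum of products of derivatives at zero, in which each $f_l$ appears exactly once. This proves multilinearity. Finally, $T_k(f,\dots,f)$ is the $k$th Taylor coefficient of the fixed point of $tf$. That fixed point is holomorphic on a disc of radius greater than one, so we may evaluate its series at $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:model}]
\emph{Step 1: the pilot.} Within distance $1/(2G)$ of $\Theta$, Cauchy's estimate gives $\|\nabla\psi\|\le CG^2$ and $\|\nabla^2\psi\|\le CG^3$. We may therefore differentiate under the expectation. It follows that $\E\psi(\theta^*,X)=0$, that $H\succeq2c_\ell I$, and that $\E\nabla\psi$ and $\E\psi\psi^\top$ are Lipschitz on $\Theta$. Truncation at $G\le\beta$ changes the expectations of $\psi$, $\nabla\psi$, $\psi\psi^\top$ and $\ell(\theta,\cdot)-\ell(\theta^*,\cdot)$ by at most $Ce^{-c\beta}$, uniformly on $\Theta$.

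The last three functions, after truncation, are bounded by $C\beta^2$ and are $C\beta^3$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $1/n$. Except with probability $Cn^pe^{-c\beta^3}$, their pilot averages are within $C\beta^{-16}$ of their expectations, uniformly on $\Theta$. On this event, Condition~\ref{c:growth} gives
\[
|\theta_0-\theta^*|+\|A-H^{-1}\|\le C\beta^{-8},\qquad\|\Sigma_0-\Sigma\|\le C/\beta,\qquad\mathrm{Cov}\{f_X(0)\}\preceq\Sigma_0 .
\]
From now on, condition on such a pilot sample.

\emph{Step 2: the parameter as a fixed point.} Put $\rho=\beta^{-4}$ and $f=\E f_X$. For complex $|v|\le\rho$, Taylor's formula and $\E G^3<\infty$ give
\[
f(v)=v-AH(v+\theta_0-\theta^*)+O(\beta^{-8}).
\]
Thus $\|f\|_\rho\le C\beta^{-8}$. The point $v^*=\theta^*-\theta_0$ satisfies $|f(v^*)-v^*|=|A\,\E\bar\psi(\theta^*,X)|\le Ce^{-c\beta}$. By the contraction property in Lemma~\ref{l:fixed}, it is within $Ce^{-c\beta}$ of the fixed point of $f$. The terms of the series beyond $K$ sum to at most $e^{-\beta}$ in norm. Hence
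\begin{equation}\label{e:series}
\Big|\theta^*-\theta_0-f(0)-\sum_{k=2}^KT_k(f,\dots,f)\Big|\le Ce^{-c\beta}.
\end{equation}

\emph{Step 3: the remainder.} By independence and multilinearity, $\E W$ is the sum in \eqref{e:series}. On the complex ball of radius $\rho$, each $f_x$ is bounded by $C\beta$ and is $C\beta^2$-Lipschitz. Hoeffding's inequality on a grid gives $\max_{l\le K}\|\hat f_l\|_\rho\le C\beta^{-8}$, except with probability $Ce^{-c\beta^2}$. When this holds, Lemma~\ref{l:fixed} gives $|W|\le C\beta^{-12}$, so $\bar W=W$. In all cases $|W|\le K(C\beta^5)^K\le e^{C\beta\log\beta}$. Therefore $|\E\bar W-\E W|\le Ce^{-c\beta^2}$, and
\begin{equation}\label{e:center}
|\theta_0+f(0)+\E\bar W-\theta^*|\le Ce^{-c\beta}.
\end{equation}

\emph{Step 4: Gaussianization.} The real vector $\beta^{23/2}\bar W$ has norm at most one, so its law belongs to $\cP(p,2)$. The vector $\Sigma_0^{-1/2}f_X(0)$ has covariance at most $I$ and norm at most $C\beta^{3/2}$, so its law belongs to $\cP(p,\beta^2)$. Theorem~\ref{t:upper}(a) applies to $U_1$ and $U_2$, with errors $e^{-c\beta^{18}}$ and $e^{-c\beta^{33}}$. The two outputs are independent given the pilot. Up to these errors, the conditional law of $\tilde\theta$ is
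\[
\N\big(\theta_0+f(0)+\E\bar W,\ \tilde\Sigma/n\big).
\]
The matrix $\tilde\Sigma$ depends only on the pilot, and it satisfies $\|\tilde\Sigma-\Sigma\|\le C/\beta$ and $\tilde\Sigma\succeq I/\beta$. By \eqref{e:center}, moving the center to $\theta^*$ costs at most $C\sqrt{n\beta}\,e^{-c\beta}$ in total variation. The theorem follows by giving $\Sigma_n$ the law of $\tilde\Sigma$ conditional on the event of Step~1.
\end{proof}

\subsection{Proof of Theorem~\ref{t:agg}}

(a) Write $\theta'=\theta+xu$ in \eqref{e:minmax}, with $x\in\R$ and $|u|=1$. The median equals $2x\med_ju^\top(\tilde\theta_j-\theta)-x^2$. Its maximum is $F(\theta)^2$, where
\[
F(\theta)=\max_{|u|=1}\big|\med_ju^\top\tilde\theta_j-u^\top\theta\big|.
\]
Hence $|\hat\theta-\theta^*|\le F(\hat\theta)+F(\theta^*)\le2F(\theta^*)$.

Let $x_0$ be half of the claimed bound. By Theorem~\ref{t:model}, a clean report satisfies
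\[
\Prob\{u^\top(\tilde\theta_j-\theta^*)>x_0\}\le1/2-\varrho+\delta_n
\]
for every unit vector $u$. Halfspaces have VC dimension $p+1$. With probability at least $1-e^{-t}$, their empirical frequencies among the $m$ reports before corruption differ from their probabilities by less than $C\sqrt{(p+t)/m}$. Corruption changes each frequency by at most $\alpha$. So, for every $u$, fewer than half of the observed values $u^\top(\tilde\theta_j-\theta^*)$ exceed $x_0$. This gives $F(\theta^*)\le x_0$.

(b) Since $m\delta_n\to0$, we may assume that the reports before corruption have exactly the comparison law of Theorem~\ref{t:model}. More than half of the observed matrices are then within $Cn^{-1/40}$ of $\Sigma$, so $\check\Sigma\to\Sigma$.

Fix a coordinate, and let $\xi_j$ be that coordinate of $\sqrt n(\tilde\theta_j-\theta^*)$ before corruption. The $\xi_j$ are i.i.d.\ and symmetric, with bounded fourth moments. For fixed $h\in\R$, put $x=h/\sqrt m$ and $r_j=\mathrm{clip}_B(\xi_j-x)-(\xi_j-x)$. Symmetry gives
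\[
\E r_j=\int_0^x\Prob(|\xi_j-y|>B)\,dy=o(m^{-1/2}),
\]
and $\E r_j^2\to0$. Therefore
\[
m^{-1/2}\sum_j\mathrm{clip}_B(\xi_j-h/\sqrt m)=m^{-1/2}\sum_j\xi_j-h+o_{\Prob}(1).
\]
Corruption changes the left side by at most $2B\alpha\sqrt m\to0$. The left side is nonincreasing in $h$, before and after corruption, so the approximation is uniform on compact sets. Since $m^{-1/2}\sum_j\xi_j$ is tight, every root equals $m^{-1/2}\sum_j\xi_j+o_{\Prob}(1)$. Given the matrices before corruption, the vector of these normalized sums is exactly Gaussian, with mean zero and covariance tending to $\Sigma$. This proves the limit law, and coverage follows from Slutsky's lemma. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Benussi, D., Kosmidis, I., Salvan, A. and Sartori, N. (2026). Focused median bias reduction. arXiv:2606.28597.
\item Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74.
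\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68.
\item Bhattacharya, R. N. and Rao, R. R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25.
\item Hall, P. (1983). Inverting an Edgeworth expansion. \emph{Ann. Statist.} 11.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.
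\item Ibragimov, I. A., Nemirovskii, A. S. and Khasminskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 31.
\item Khribch, E. M. and Alquier, P. (2026). Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
\item Lecu\'e, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.} 48.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.
\item Mammen, E. (1987). Optimal local Gaussian approximation of an exponential family. \emph{Probab. Theory Related Fields} 76.
\item Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. \emph{Electron. J. Stat.} 13.
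\item Minsker, S., Srivastava, S., Lin, L. and Dunson, D. B. (2017). Robust and scalable Bayes via a median of subset posterior measures. \emph{J. Mach. Learn. Res.} 18.
\item Minsker, S. and Yao, S. (2025). Median of means principle for Bayesian inference. \emph{Machine Learning}; arXiv:2203.06617.
\item Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89.
\item Ng, J. K. C., Berrett, T. B. and Yu, Y. (2026). Federated differential privacy with batch contamination. arXiv:2611.23551.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\item Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. \emph{ITCS}.
\item Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. \emph{J. Comput. Phys.} 71.
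\item Wu, B., Tian, P., Wang, Y. and Blei, D. (2026). Distributionally robust posterior sampling: a variational approach. arXiv:2612.18049.
\item Yan, J., Liu, J., Liu, W. and Tu, J. (2025). Robust variational Bayes by min-max median aggregation. arXiv:2512.12676.
\item Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. \emph{ICML}.
\item Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14.
\end{list}

\end{document}
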